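\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A short proof of the Satoh--Tanaka theorem on symmetric equilibria of a three-player zero-sum game with two strategic variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a zero-sum game of Players A, B and C in which A and B are interchangeable and each player has two alternative strategic variables, $t_i$ and $s_i$. Strategy sets are compact and convex, payoffs are continuous and quasi-concave in the player's own variable, and the best responses of A and B are unique. Given the others' choices, the two variables of C correspond one-to-one. We give a short proof of the following results of Satoh and Tanaka, where an equilibrium is called symmetric if A and B choose the same value.
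\begin{enumerate}
\item The game played in $(t_A,t_B,t_C)$ has a symmetric equilibrium, and its symmetric equilibrium outcomes are exactly those of the game played in $(t_A,t_B,s_C)$.
\item Under the same hypotheses with $t$ and $s$ exchanged, this also holds for the games played in $(s_A,s_B,s_C)$ and $(s_A,s_B,t_C)$.
\end{enumerate}
The equivalence follows from one inequality on a line segment and one limit. Neither Sion's minimax theorem nor quasi-convexity in the rivals' variables is used.
\end{abstract}

\begin{description}
\item[Keywords:] zero-sum game, choice of strategic variable, symmetric Nash equilibrium, quasi-concavity
\end{description}

\section{Introduction}

We study a zero-sum game in which Players A and B are interchangeable, while Player C need not resemble them. Player $i$ commits to one of two variables, $t_i$ or $s_i$, as a firm commits to an output or to a price. \citet{st1} showed that the equilibrium does not depend on which variable C uses. The equilibrium in their proof is \emph{symmetric}, meaning that A and B choose the same value. We keep their hypotheses of compact convex strategy sets, continuous payoffs that are quasi-concave in the own variable, a one-to-one relation between the variables of C, and unique best responses of A and B. In Section \ref{main} we prove the following.
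\begin{enumerate}
\item A symmetric equilibrium exists when the variables are $(t_A,t_B,t_C)$, and the symmetric equilibrium outcomes do not change when C switches to $s_C$.
\item If the hypotheses hold with $t$ and $s$ exchanged, the same is true when the variables are $(s_A,s_B,s_C)$ and C switches to $t_C$.
\end{enumerate}

The original proof applies the minimax theorem of \citet{sion} in both games, identifies four minimax and maximin values by means of continuous best response functions, and then recovers the equilibrium strategies from these values. The other proofs known to us, in \citet{st2} for $n$ players and in \citet{hst} for fully symmetric games, take the same route.\footnote{For the two-player problem see \citet{st0}. \citet{basar} studies a related question, namely how saddle points of dynamic games depend on the representation of strategies.} We retain their observation that C, in maximizing its own payoff at a symmetric profile, minimizes that of A. The rest of the equivalence argument is replaced by Lemma \ref{key}, which bounds the payoff from a deviation directly and uses only the definitions of quasi-concavity and continuity. Its device of moving along a segment toward the solution and taking a limit is familiar from \citet{minty}. Existence is derived from Brouwer's theorem by the standard covering argument of \citet{browder}.

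Section \ref{ex} applies the result to an oligopoly. It also gives two examples which show that
\begin{enumerate}
\item the equivalence can fail for equilibria that are not symmetric, even under all the hypotheses of \citet{st1};
\item it can fail for symmetric equilibria if no uniqueness of best responses is assumed.
\end{enumerate}

The next section describes the model and proves the lemma.

\section{The model}

Let $T$ and $S$ be non-empty compact convex subsets of (Hausdorff) linear topological spaces. The variables $t_i\in T$ and $s_i\in S$ are linked by
\[
s_i=f_i(t_A,t_B,t_C),\qquad i=A,B,C,
\]
where $f=(f_A,f_B,f_C):T^3\to S^3$ is a homeomorphism with inverse $g=(g_A,g_B,g_C)$. We call $(t_A,t_B,t_C)$ the \emph{outcome}. The payoffs $u_i:T^3\to\mathbb{R}$ are continuous and satisfy
\[
u_A+u_B+u_C=0,\qquad u_B(t_A,t_B,t_C)=u_A(t_B,t_A,t_C).
\]
In particular,
\begin{equation}
u_A(t,t,t_C)=u_B(t,t,t_C)=-\tfrac12u_C(t,t,t_C).\label{diag}
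\end{equation}

\begin{assumption}\label{a1}
For each $(t_A,t_B)$, the map $f_C(t_A,t_B,\cdot):T\to S$ is a bijection.
\end{assumption}

Write $h(t_A,t_B,\cdot)$ for its inverse. The function $h$ is jointly continuous, because $(t_A,t_B,t_C)\mapsto(t_A,t_B,f_C(t_A,t_B,t_C))$ is a continuous bijection of compact Hausdorff spaces. Let $\Gamma$ be the game with variables $(t_A,t_B,t_C)$ and payoffs $u_i$. Let $\Gamma'$ be the game with variables $(t_A,t_B,s_C)$ and payoffs
\[
v_i(t_A,t_B,s_C)=u_i(t_A,t_B,h(t_A,t_B,s_C)).
\]
Then $u_i(t_A,t_B,t_C)=v_i(t_A,t_B,f_C(t_A,t_B,t_C))$, and \eqref{diag} also holds for the $v_i$.

\begin{assumption}\label{a2}
In $\Gamma$ and in $\Gamma'$, each player's payoff is quasi-concave in that player's own variable.
\end{assumption}

\begin{assumption}\label{a3}
In $\Gamma$ and in $\Gamma'$, the best responses of A and B are unique.
\end{assumption}

All three assumptions are made in \citet{st1}. That paper requires the equation $t_C=g_C(f_A(t_A,t_B,t_C),f_B(t_A,t_B,t_C),s_C)$ to determine $t_C$, and uses the fact that C can attain every $s_C$ through a choice of $t_C$. Together these give Assumption \ref{a1}, and $h$ is the function written there as $t_C(t_A,t_B,s_C)$. Assumption \ref{a2} is part of the standing hypothesis under which Sion's theorem is applied there to both games. Assumption \ref{a3} is imposed in the proof of Lemma 2 of that paper. Its further assumptions, quasi-convexity in the rivals' variables and a unique continuous best response of C, are not needed here.

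The equivalence rests on the following lemma.

\begin{lemma}\label{key}
Let $X$ be a convex subset of a linear topological space, and let $Y$ and $Z$ be topological spaces. Let $G:X\times Z\to\mathbb{R}$ be continuous and quasi-concave in its first variable. Let $\varphi:X\times Y\to Z$ be continuous, with $\varphi(x,\cdot)$ onto for each $x$. Put $F(x,y)=G(x,\varphi(x,y))$, and suppose that
\begin{equation}
F(x,y^*)<F(x^*,y^*)\le F(x^*,y)\qquad\text{for all }x\ne x^*\text{ and all }y.\label{saddle}
\end{equation}
Then $x^*$ maximizes $G(\cdot,z^*)$, where $z^*=\varphi(x^*,y^*)$.
\end{lemma}

\begin{proof}
Let $w=F(x^*,y^*)=G(x^*,z^*)$. Since $\varphi(x^*,\cdot)$ is onto, \eqref{saddle} gives $G(x^*,z)\ge w$ for every $z$. Fix $x\ne x^*$, and put $x_\lambda=(1-\lambda)x^*+\lambda x$ and $z_\lambda=\varphi(x_\lambda,y^*)$. For $0<\lambda\le1$, quasi-concavity and \eqref{saddle} give
\begin{equation}
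\min\{G(x^*,z_\lambda),\,G(x,z_\lambda)\}\le G(x_\lambda,z_\lambda)=F(x_\lambda,y^*)<w.\label{ineq}
\end{equation}
The first entry of the minimum is at least $w$, so $G(x,z_\lambda)<w$. Letting $\lambda\to0$, we obtain $G(x,z^*)\le w$.
\end{proof}

\section{The main results}\label{main}

We now prove Theorem 1 of \citet{st1} in the following form.

\begin{theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] $\Gamma$ has a Nash equilibrium of the form $(t^*,t^*,t_C^*)$.
\item[(b)] For any $t^*,t_C^*\in T$ and $s_C^*=f_C(t^*,t^*,t_C^*)$, the profile $(t^*,t^*,t_C^*)$ is a Nash equilibrium of $\Gamma$ if and only if $(t^*,t^*,s_C^*)$ is a Nash equilibrium of $\Gamma'$.
\end{enumerate}
Hence the two games have the same non-empty set of symmetric equilibrium outcomes. In particular, if each game has only one equilibrium, the two equilibria have the same outcome.
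\end{theorem}

Part (a) uses Brouwer's theorem: a continuous map of a non-empty finite-dimensional compact convex set into itself has a fixed point. Part (b) uses only Lemma \ref{key}.

\begin{proof}
\begin{enumerate}
\item \emph{Existence.} For $p=(t,c)$ and $q=(x,d)$ in $T^2$, let $r(q,p)$ be the larger of
\[
\max_{T}u_A(\cdot,t,c)-u_A(x,t,c)\quad\text{and}\quad\max_{T}u_C(t,t,\cdot)-u_C(t,t,d).
\]
Since $T$ is compact, $r$ is continuous, and for each $p$ it vanishes at some $q$. It is non-negative, and it is quasi-convex in $q$ by Assumption \ref{a2}. If $r(p,p)=0$, then A and C play best responses at $(t,t,c)$, and by symmetry so does B.

Suppose instead that $\varepsilon=\min_p r(p,p)>0$. The open sets $\{p:r(q,p)<\varepsilon\}$ cover $T^2$, so finitely many of them do, say those for $q_1,\dots,q_m$. With $a_k(p)=\max\{0,\varepsilon-r(q_k,p)\}$, the continuous map
\[
p\mapsto\frac{\sum_k a_k(p)\,q_k}{\sum_k a_k(p)}
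\]
sends the convex hull of $q_1,\dots,q_m$ into itself, and so has a fixed point $p$. This $p$ is a convex combination of points $q_k$ with $r(q_k,p)<\varepsilon$. Quasi-convexity gives $r(p,p)<\varepsilon$, a contradiction.

\item \emph{From $\Gamma$ to $\Gamma'$.} Let $(t^*,t^*,t_C^*)$ be an equilibrium of $\Gamma$. Against $(t^*,t^*)$, Player C can reach the same outcomes in both games, so $s_C^*$ is a best response in $\Gamma'$. For Player A, put
\[
F(x,y)=u_A(x,t^*,y),\quad G(x,z)=v_A(x,t^*,z),\quad\varphi(x,y)=f_C(x,t^*,y),
\]
and $(x^*,y^*)=(t^*,t_C^*)$. The first inequality of \eqref{saddle} holds because $t^*$ is the unique best response of A. The second holds by \eqref{diag}, because $t_C^*$ maximizes $u_C(t^*,t^*,\cdot)$. By Lemma \ref{key}, $t^*$ maximizes $v_A(\cdot,t^*,s_C^*)$. The same argument with $u_B(t^*,x,y)$, $v_B(t^*,x,z)$ and $f_C(t^*,x,y)$ applies to Player B.

\item \emph{From $\Gamma'$ to $\Gamma$.} Repeat step 2 with $(u_i,f_C,t_C^*)$ and $(v_i,h,s_C^*)$ exchanged. This is legitimate because \eqref{diag} and Assumptions \ref{a2} and \ref{a3} hold in both games, and $h(t_A,t_B,\cdot)$ is onto.\qedhere
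\end{enumerate}
\end{proof}

Applying Theorem \ref{t1} to $S$, $g$ and $u_i\circ g$ in place of $T$, $f$ and $u_i$ gives Theorem 2 of \citet{st1}.

\begin{theorem}\label{t2}
Suppose that the symmetry of A and B and Assumptions \ref{a1}--\ref{a3} hold with $t$ and $s$ exchanged. Then the games with variables $(s_A,s_B,s_C)$ and $(s_A,s_B,t_C)$ have the same non-empty set of equilibrium outcomes with $s_A=s_B$.
\end{theorem}

\begin{remark}
Theorem \ref{t1} also holds if Assumption \ref{a3} is replaced by the other uniqueness hypothesis of \citet{st1}, that C has a unique best response to each $(t,t)$. This condition is the same in both games, and only the proof of Lemma \ref{key} changes. In place of \eqref{saddle} we have $F(x,y^*)\le w$ for all $x$, and $G(x^*,z)>w$ for all $z\ne z^*$. Suppose that $G(x,z^*)>w$, and consider the open subsets
\[
I=\{\lambda:G(x,z_\lambda)>w\},\qquad J=\{\lambda:G(x^*,z_\lambda)>w\}
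\]
of $[0,1]$. They are disjoint by \eqref{ineq}, which now ends with $\le w$. They cover $[0,1]$, since $\lambda\notin J$ forces $z_\lambda=z^*$. But $0\in I$ and $1\notin I$, which contradicts connectedness. A segment is split in a similar way in \citet{komiya}.
\end{remark}

\section{Various examples}\label{ex}

We first revisit the oligopoly of \citet{st1}, and then mark the limits of Theorem \ref{t1}.

\begin{enumerate}
\item \emph{Relative profit maximization.} Firm $i$ has output $x_i$, price $p_i=a-x_i-b\sum_{j\ne i}x_j$ with $0<b<1$, and profit $\pi_i=(p_i-c_i)x_i$, where $c_A=c_B$. It maximizes $\pi_i-\frac12\sum_{j\ne i}\pi_j$. Let outputs and prices range over $\mathbb{R}$. Steps 2 and 3 above still apply. They use compactness only for the continuity of $h$, which is affine here, and they use Assumption \ref{a2} only for A and B.

When A varies its own variable, each rival has either a fixed output or a fixed price, so the rivals' profits are affine in that variable. The payoff of A is therefore quadratic. For the variables $(x_A,x_B,x_C)$, $(x_A,x_B,p_C)$, $(p_A,p_B,p_C)$ and $(p_A,p_B,x_C)$, its leading coefficient is, respectively,
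\[
-1,\qquad-(1-b^2),\qquad-\frac{1+b}{(1-b)(1+2b)},\qquad-\frac{1}{1-b^2}.
\]
It is thus strictly concave, and the same holds for B. So the first two games have the same symmetric equilibrium outcomes, and so do the last two. No equilibrium has to be computed.

\item \emph{An equilibrium that is not symmetric.} Let $T=S=[-1,1]$, and write $(x,y,z)$ for $(t_A,t_B,t_C)$. Link the variables by $s_A=x$, $s_B=y$ and
\[
z=h(x,y,s_C)=s_C+k\,(x+y),\qquad k=\tfrac18(1-s_C^2).
\]
The function $h$ is strictly increasing in $s_C$ and maps $[-1,1]$ onto itself, so Assumption \ref{a1} holds. Take
\[
u_A=-x^2-2xy+\tfrac12y^2+z^2+(x-y)z,\qquad u_C=\tfrac12(x^2+y^2)+4xy-2z^2,
\]
and $u_B(x,y,z)=u_A(y,x,z)$. These sum to zero. Since $0\le k\le\frac18$,
\[
\frac{\partial^2v_A}{\partial x^2}=-2+2k+2k^2<0,\quad
\frac{\partial^2v_A}{\partial y^2}=1-2k+2k^2>0,\quad
\frac{\partial^2v_C}{\partial x^2}=1-4k^2>0,
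\]
and $k=0$ gives the corresponding derivatives in $\Gamma$. Moreover, $u_A$ and $u_B$ are convex in $z$, and $u_C$ is strictly concave in $z$. So in both games each payoff is strictly quasi-concave in the own variable and quasi-convex in each rival's variable.

The first-order conditions show that $(\frac12,-\frac12,0)$ is an equilibrium of $\Gamma$. At the corresponding profile of $\Gamma'$, where $s_C=0$, we have $\partial v_A/\partial x=\frac18\ne0$. Hence that profile is not an equilibrium.

\item \emph{Best responses that are not unique.} Keep the variables of the previous example, and take $u_A=u_B=\max\{z,0\}$ and $u_C=-2\max\{z,0\}$. In both games every payoff is monotone in each variable, hence both quasi-concave and quasi-convex in it. The profile $(0,0,0)$ is a symmetric equilibrium of $\Gamma$. In $\Gamma'$, against $y=s_C=0$, Player A earns $x/8>0$ from any $x>0$. So Theorem \ref{t1}(b) needs some uniqueness hypothesis.
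\end{enumerate}

\section{Concluding Remarks}

We have derived the equivalence of symmetric equilibria from a single use of quasi-concavity along a segment, given unique best responses of A and B. The number of players enters only through \eqref{diag}. With $n-1$ interchangeable players and one further player, that identity becomes $u_i=-u_n/(n-1)$ at symmetric profiles. Under the $n$-player versions of Assumptions \ref{a1}--\ref{a3}, the same three steps therefore prove the corresponding result of \citet{st2} for symmetric equilibria.

\end{document}
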